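\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm, algorithmic}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1 \,\middle\|\, #2\right)}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\tS}{\tilde{S}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\dist}{dist}

\title{Private Learning and Adaptive Data Analysis\\ under Malicious Noise}
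\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy prevents overfitting to an i.i.d.\ sample. Bun, Carmosino, and Sorrell extended this principle to noise that acts on each example separately, and left open the case of an adversary who reads the entire sample before corrupting it. We settle that case. On its own, $\rho$-concentrated differential privacy withstands $\tilde\Theta(1/\rho)$ corruptions. After a random half of the $n$ examples is discarded, every such algorithm withstands $\Omega(\sqrt{n/\rho})$ corruptions, over any domain. In particular, private boosting generalizes under malicious noise.

We also determine the cost of malicious noise in adaptive data analysis. At constant accuracy and noise rate $\eta$, the Gaussian mechanism answers $T$ adaptive queries about $d$-bit data from $\tilde O(\sqrt T+\min\{\eta\sqrt{Td},\,\eta^2T\})$ examples. This is more than its privacy guarantee implies, and we prove it by a direct information-theoretic argument. The bound is optimal up to logarithmic factors among mechanisms that evaluate queries only on their sample, and among all mechanisms once $d$ is a large enough multiple of $T$. An adversary with a global view of the sample therefore forces quadratically more data than one with a local view.
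\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

\subsection{Generalization, Malicious Noise, and Differential Privacy}

An algorithm that is differentially private \citep{DMNS06} cannot find a predicate that behaves very differently on its sample and on the population \citep{DFHPRR15a, BNSSSU16}. This ``transfer'' principle needs no bound on the complexity of the predicate, and it composes well: $T$ adaptively chosen analyses of one dataset need only about $\sqrt T$ times the data of a single analysis. The square root is optimal in general \citep{HU14, SU15}. It is the central result of adaptive data analysis.

\citet{BCS20} made the principle into a tool for designing learners. They boost a private weak learner, and deduce low test error from low training error and privacy, whatever the weak hypotheses may be. Their argument survives random classification noise, because the noise can be regarded as a first step of the private algorithm. It does not cover malicious noise \citep{Val85, KL93, BEK02}, although tolerating malicious noise was a main motivation for smooth boosting \citep{Ser03}. An adversary who has read the sample can write information about \emph{every} example into the few that it replaces, and then the combined process is not private at all. \citet[Section 3.4]{BCS20} point to this obstacle, and suggest that adversaries with a global view of the sample may be fundamentally different from those with a local view.

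The question reaches beyond boosting. Suppose that a holdout set is reused many times, and that someone who has seen it has altered a few of its records. Does the square-root saving survive? General results on adaptive adversaries do not say. \citet{BV25}, building on \citet{BLMT22}, show that subsampling makes a global adversary no stronger than an oblivious one. Their reduction multiplies the sample size by a polynomial in the original sample size and the bit length of an example. It therefore preserves neither the square root nor independence from the dimension.

\subsection{Our Contributions}

We measure privacy by zero-concentrated differential privacy ($\rho$-zCDP), which is the guarantee given by Gaussian noise and by the boosters of \citet{BCS20}.

\paragraph{Transfer Theorems for Malicious Noise.}
The obstacle met by \citet{BCS20} is real, but a very small change to the algorithm removes it.

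\begin{theorem}[Informal, Privacy and Malicious Noise]
\label{ithm:transfer}
Fix a constant generalization error, and let $\rho=\Omega(\log n/n)$ be small.
\begin{enumerate}
\item Every $\rho$-zCDP algorithm generalizes in spite of $\Omega(1/\rho)$ corrupted examples. Some efficient $\rho$-zCDP algorithm overfits almost completely after $O(\log n/\rho)$ corruptions.
\item Every $\rho$-zCDP algorithm that is run on a random half of the corrupted sample generalizes in spite of $\Omega(\sqrt{n/\rho})$ corrupted examples.
\end{enumerate}
\end{theorem}

When $\rho$ is a small constant, halving the sample raises the number of tolerated corruptions from $O(\log n)$ to $\Omega(\sqrt n)$. The counterexample in the first part adapts a coding idea of \citet{RRST16}, who showed that a short hint about the sample can make an $(\epsilon,\delta)$-private algorithm overfit. The second part uses a paired sample, as in \citet{SZ20}.

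\paragraph{The Sample Complexity of Adaptive Data Analysis.}
Our main result concerns an analyst who asks $T$ adaptive statistical queries and may collude with the adversary.

\begin{theorem}[Informal, Adaptive Queries on a Corrupted Sample]
\label{ithm:ada}
Suppose that examples have $d$ bits and an $\eta\le\alpha/2$ fraction of them are corrupted. The Gaussian mechanism answers $T$ adaptive statistical queries to within $\alpha$ of their population values from
\[
 n=\tilde O\Bigg(\underbrace{\frac{\sqrt T}{\alpha^2}}_{\text{adaptivity}}
 +\underbrace{\min\left\{\frac{\eta\sqrt{Td}}{\alpha^3},\ \frac{\eta^2T}{\alpha^4}\right\}}_{\text{malicious noise}}\Bigg)
\]
examples. For $d$ at least logarithmic, the second term is necessary for every mechanism that evaluates queries only on its sample. For $d$ at least a constant multiple of $T$, it is necessary for every mechanism.
\end{theorem}

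Against a local adversary, the first term suffices. So at constant $\alpha$ and $\eta$, and in high dimension, the two kinds of noise require $\tilde\Theta(\sqrt T)$ and $\tilde\Theta(T)$ examples respectively. In terms of the number $k$ of corrupted records, about $\min\{n^2,n^3/k^2\}$ queries can be answered. The first $\sqrt n$ corruptions are essentially free.

The upper bound holds for the unmodified Gaussian mechanism, and by Theorem \ref{ithm:transfer} it cannot be derived from the privacy parameter of that mechanism. We argue instead that an answer is informative only if it has large posterior variance, and that a linear query with large posterior variance must teach the analyst about a \emph{single random example}. There is little to learn about one example, so the total information bounds itself. This is related to the correlation-rounding arguments of \citet{Mon08} and \citet{RT12}. For uncorrupted samples, \citet{RZ16} and \citet{FS18} analyzed noise addition through mutual information, and \citet{SL23} through a Bayesian covariance. Our argument also shows that leaking $B$ arbitrary bits about the sample \emph{before} the queries begin costs only $O(B/\alpha^2)$ more examples. Such a composition is valid for pure differential privacy \citep{DFHPRR15b}, but fails for approximate differential privacy in general \citep{RRST16}.

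The lower bound uses interactive fingerprinting \citep{FT01, Tar08, SU15} as a communication channel. Any accurate mechanism can be made to carry a message from the adversary to the analyst.

\paragraph{Application: Private Boosting and Large-Margin Halfspaces.}
Theorem \ref{ithm:transfer} extends the privacy-only template of \citet{BCS20} to malicious noise. We illustrate this on their running example.

\begin{theorem}[Informal, Privacy-Only Learning of Halfspaces under Malicious Noise]
An efficient, proper, $(\epsilon,\delta)$-DP algorithm learns $\tau$-margin halfspaces to expected error $\alpha$ from $\tilde O\left(\frac1{\epsilon\alpha\tau^2}\right)$ examples, under malicious noise of rate $\Omega(\alpha\tau)$. Its generalization follows from privacy alone.
\end{theorem}

This is the sample bound that \citet{NUZ20} obtain without noise. The privacy-only bound of \citet{BCS20} has an additional term $1/(\alpha\tau)^2$ and is for random label noise. We do not improve the noise rate of \citet{Ser03}. The point of the example is that nothing about the complexity of halfspaces is used to prove generalization.

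\section{Preliminaries}

\subsection{Divergences}

Logarithms are natural. The letters $c$ and $C$ denote small and large positive absolute constants. We write $\mathrm{KL}$ for Kullback-Leibler divergence, $\mathrm D_a$ for R\'enyi divergence of order $a$, and $I$ for mutual information. Besides the chain rules, we need the following standard inequalities.

\begin{lemma}[Change of Measure]
\label{lem:change}
For distributions $P,Q$, a function $f$, and an event $\cE$:
\begin{enumerate}
\item $\E_Pf\le\KL PQ+\ln\E_Qe^f$.
\item $P(\cE)^2\le e^{\mathrm D_2(P\|Q)}Q(\cE)$.
\item $(\E_Pf-\E_Qf)^2\le2(\E_Pf^2+\E_Qf^2)\KL PQ$.
\end{enumerate}
\end{lemma}

The first is the Donsker-Varadhan inequality, and the second is Cauchy-Schwarz. For the third, write $dP-dQ=(\sqrt{dP}+\sqrt{dQ})(\sqrt{dP}-\sqrt{dQ})$, apply Cauchy-Schwarz, and use $\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL PQ$.

\subsection{Noise}

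Throughout, $D$ is a distribution on a domain $X$, and $S=(x_1,\dots,x_n)\sim D^n$ is the \emph{clean} sample.

\begin{definition}[Global Adversary]
An \emph{adversary with budget $k$} is a randomized map, which may depend on $D$, that takes $S$ to a sample $\tS=(\tilde x_1,\dots,\tilde x_n)\in X^n$ differing from $S$ in at most $k$ positions. The \emph{noise rate} is $\eta=k/n$.
\end{definition}

This is the strongest form of malicious noise, also called nasty noise \citep{BEK02}. Both of our attacks work even if the corrupted positions are chosen at random. A \emph{local} adversary selects each example independently with probability $\eta$ and replaces it by a randomized function of that example. Its output is an i.i.d.\ sample from a distribution within statistical distance $\eta$ of $D$.

\subsection{Privacy}

Two samples are \emph{neighbors} if they differ in at most one position.

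\begin{definition}[DP and zCDP]
An algorithm $\cM$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\cM(S)\in\cE]\le e^\epsilon\Pr[\cM(S')\in\cE]+\delta$ for all neighbors $S,S'$ and all events $\cE$. It is \emph{$\rho$-zCDP} if $\mathrm D_a(\cM(S)\|\cM(S'))\le\rho a$ for all neighbors and all $a>1$.
\end{definition}

\begin{lemma}[Properties of zCDP, \citet{BS16}]
\label{lem:zcdp}
The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. Adding $\cN(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. If $\cM$ is $\rho$-zCDP, then:
\begin{description}
\item[Conversion:] $\cM$ is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\item[Group Privacy:] If $S,S'$ differ in at most $k$ positions, then $\mathrm D_a(\cM(S)\|\cM(S'))\le\rho k^2a$ for every $a>1$. In particular, the KL divergence is at most $\rho k^2$.
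\end{description}
\end{lemma}

\subsection{Generalization and Differential Privacy}

A \emph{statistical query} is a function $q:X\to[0,1]$. We write $q(S)$ for its average on a sample and $q(D)$ for its expectation under $D$. A function $F:X^n\to\R$ is \emph{$\Delta$-sensitive} if it changes by at most $\Delta$ between neighbors. Thus $S\mapsto q(S)$ is $1/n$-sensitive.

\begin{theorem}[Privacy $\implies$ Generalization without Noise, \citet{BNSSSU16}]
\label{thm:bnsssu}
Let $\epsilon\in(0,1/3)$, $\delta\in(0,\epsilon/4)$, and $n\ge\log(4\epsilon/\delta)/\epsilon^2$. Suppose that an $(\epsilon,\delta)$-DP algorithm is run on $S\sim D^n$ and outputs a $\Delta$-sensitive function $F$. Then
\[
 \Pr\left[\,\left|F(S)-\E_{S'\sim D^n}F(S')\right|\ge18\epsilon\Delta n\,\right]\le\delta/\epsilon .
\]
\end{theorem}

\section{Abstract Private Algorithms}
\label{sec:abstract}

In this section, we know nothing about an algorithm except its privacy parameter. Section \ref{sec:alone} finds how much noise such an algorithm tolerates as it stands. Section \ref{sec:halve} shows how to make it tolerate more, and Section \ref{sec:boost} applies this to boosting.

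\subsection{The Limit of Privacy Alone}
\label{sec:alone}

Group privacy gives a first guarantee.

\begin{theorem}[Few Corruptions are Harmless]
\label{thm:few}
Let $\cM$ be $\rho$-zCDP and output a statistical query. Let $\alpha,\beta\in(0,1/2)$ satisfy
\[
 \min\{n,1/\rho\}\ge\frac C{\alpha^2}\left(\rho k^2+\ln\frac1{\alpha\beta}\right).
\]
For every adversary with budget $k$, the query $q\gets\cM(\tS)$ has $\Pr[|q(S)-q(D)|\ge\alpha]\le\beta$.
\end{theorem}

\begin{proof}
Put $\epsilon=\alpha/18$ and $\delta=\epsilon\beta^2e^{-2\rho k^2}$. By the hypothesis and Lemma \ref{lem:zcdp}, $\cM$ is $(\epsilon,\delta)$-DP and Theorem \ref{thm:bnsssu} applies. Writing $\cE_S=\{q:|q(S)-q(D)|\ge\alpha\}$, we get $\Pr[\cM(S)\in\cE_S]\le\beta^2e^{-2\rho k^2}$. For each fixed pair $(S,\tS)$, group privacy and Lemma \ref{lem:change}(2) give
\[
 \Pr[\cM(\tS)\in\cE_S]\le e^{\rho k^2}\sqrt{\Pr[\cM(S)\in\cE_S]}.
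\]
Average over $(S,\tS)$ and apply Jensen's inequality.
\end{proof}

For $\rho\ge1/n$ this allows $k=c\alpha/\rho$. One might expect much more, since $k$ corruptions can push only about $\rho k^2$ bits through $\cM$, while overfitting takes $\Omega(n)$ bits. The flaw in this reasoning is that a private algorithm can \emph{amplify} what it is told. A few parity checks on the sample let it privately learn twice as many, and the process can be repeated.

\begin{theorem}[Slightly More Corruptions are Fatal]
\label{thm:fatal}
Let $p\in[100n,200n]$ be prime, let $D$ be uniform on $X=\F_p$, and suppose that $k=\lceil128\ln p/\rho\rceil\le n$. There are a polynomial-time $\rho$-zCDP algorithm $\cM$ and a polynomial-time adversary with budget $k$ such that, with probability at least $0.99$, the query $q\gets\cM(\tS)$ has $q(\tS)=1$ and $q(D)\le0.01$.
\end{theorem}

\begin{proof}
For $z\in\F_p^n$ and $j\in[n]$, let $\syn_j(z)=\sum_{i=1}^nz_i\,i^{j-1}$. Restricted to any $r$ coordinates, the first $r$ syndromes form an invertible Vandermonde system. Hence distinct vectors that share their first $r$ syndromes differ in more than $r$ positions. For the same reason, the adversary can rewrite any $k$ positions so that the first $k$ syndromes of $\tS$ are zero.

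On input $Y\in\F_p^n$, the algorithm starts with $r=k$ and $s_1=\dots=s_k=0$. While $r<n$, it sets $r'=\min\{2r,n\}$ and does the following.
\begin{enumerate}
\item Look for $z$ with syndromes $s_1,\dots,s_r$ and Hamming distance $\dist(Y,z)<r/2$. There is at most one, and Reed-Solomon decoding finds it.
\item Form an array $\phi(Y)$ indexed by $\{r+1,\dots,r'\}\times\F_p$. If $z$ exists, the entries $(j,\syn_j(z))$ equal $r/2-\dist(Y,z)$. All other entries are zero.
\item Add independent Gaussian noise of variance $r^2/(128\ln p)$ to every entry. For each $j$, let $s_j$ be the index of the largest entry in row $j$. Set $r\gets r'$.
\end{enumerate}
At the end, it solves for the vector with syndromes $s_1,\dots,s_n$, and outputs the indicator of the set of entries of that vector.

We first check privacy. Fix $s_1,\dots,s_r$. Neighboring inputs cannot decode to different vectors, since those vectors would be at distance less than $r+1$. If both inputs decode to $z$, their nonzero entries differ by at most $1$. If only one does, its nonzero entries are at most $1$. So $\phi$ has $\ell_2$-sensitivity at most $\sqrt r$, and the round is $(64\ln p/r)$-zCDP. Summing over $r=k,2k,4k,\dots$ gives at most $128\ln p/k\le\rho$.

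Now let $Y=\tS$. Each noise variable reaches $r/4$ in absolute value with probability at most $2p^{-4}$, and there are at most $np$ of them. So none does, with probability at least $0.99$. In that case, by induction, every round has $z=\tS$ and computes the true syndromes of $\tS$. The output is the indicator of the entries of $\tS$, and $q(D)\le n/p$.
\end{proof}

\subsection{Template: Privacy $+$ Halving $\implies$ Generalization}
\label{sec:halve}

This attack relies on knowing exactly which examples the algorithm will read. Algorithm \ref{alg:halve} takes that knowledge away. It never looks at the half that it discards, but in the analysis that half serves as a holdout set.

\begin{algorithm}[ht]
\caption{\texttt{Halve}($\cM$). Input: $\tS\in X^n$, with $n=2m$}
\label{alg:halve}
\begin{algorithmic}
\STATE Group the input into pairs $(\tilde x_{i,0},\tilde x_{i,1})$ for $i\in[m]$
\STATE Draw $b\in\{0,1\}^m$ uniformly at random
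\STATE $\tS_b\gets(\tilde x_{1,b_1},\dots,\tilde x_{m,b_m})$
\RETURN $\cM(\tS_b)$
\end{algorithmic}
\end{algorithm}

For each fixed $b$, neighboring inputs lead to neighboring inputs of $\cM$. So \texttt{Halve}($\cM$) is at least as private as $\cM$.

\begin{theorem}[Generalization under Malicious Noise]
\label{thm:halve}
Let $\cM$ be $\rho$-zCDP and output a statistical query. For any domain and any adversary with budget $k=\eta n$, let $q$ be the output of \texttt{Halve}($\cM$) on $\tS$.
\begin{description}
\item[Relative Bound:] If $\cM$ is also $(\epsilon,\delta)$-DP, with $\epsilon>0$, then
\[
 \E\,q(D)\le e^\epsilon\left(e^\epsilon\,\E\,q(\tS_b)+\delta+2\eta+\frac{2\rho k^2}{\epsilon n}\right).
\]
\item[Tail Bound:] Let $\alpha,\beta\in(0,1/2)$. If $\frac1\rho\ge\frac C{\alpha^2}\ln\frac1{\alpha\beta}$ and $n\ge\frac C{\alpha^2}\left(\rho k^2+\ln\frac1{\alpha\beta}\right)$, then
\[
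 \Pr\left[|q(\tS_b)-q(D)|>\alpha+2\eta\right]\le\beta .
\]
\end{description}
\end{theorem}

\begin{proof}
Let $\bar b$ be the complement of $b$, and define $S_b$, $S_{\bar b}$ and $\tS_{\bar b}$ in the same way as $\tS_b$. We move from $q(\tS_b)$ to $q(\tS_{\bar b})$, then to $q(S_{\bar b})$, and then to $q(D)$. The middle step costs at most $k/m=2\eta$.

\emph{The two halves agree.} Fix $\tS$. The vector $b$ is still uniform, and $b\mapsto\cM(\tS_b)$ is private with respect to changing one bit of $b$. Flipping $b_i$ preserves the distribution of $b$, so $\E\,q(\tilde x_{i,\bar b_i})\le e^\epsilon\,\E\,q(\tilde x_{i,b_i})+\delta$. Averaging over $i$ and $\tS$,
\begin{equation}
\label{eq:halves}
 \E\,q(\tS_{\bar b})\le e^\epsilon\,\E\,q(\tS_b)+\delta .
\end{equation}
For the tail bound, regard $b$ as a sample of $m$ fair coins. The function $F(b')=q(\tS_{b'})-q(\tS_{\bar b'})$ is $2/m$-sensitive and has mean zero. Apply Theorem \ref{thm:bnsssu} with privacy parameters $\alpha/72$ and $\alpha\beta/288$. It gives $|q(\tS_b)-q(\tS_{\bar b})|\le\alpha/2$, except with probability $\beta/4$.

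\emph{The discarded half agrees with the population.} Let $q'\gets\cM(S_b)$ be the output on the clean selected half. Then $S_{\bar b}\sim D^m$ is independent of $q'$. By group privacy, the law of $(S,b,q)$ has KL divergence at most $\rho k^2$ from the law of $(S,b,q')$, and $\mathrm D_2$ divergence at most $2\rho k^2$.

Convexity gives $e^{-\epsilon t}\le1-(1-e^{-\epsilon})t$ for $t\in[0,1]$. Therefore
\[
 \E\exp\left(m(1-e^{-\epsilon})q'(D)-m\epsilon\,q'(S_{\bar b})\right)\le1 .
\]
By Lemma \ref{lem:change}(1), we have $(1-e^{-\epsilon})\E\,q(D)\le\epsilon\,\E\,q(S_{\bar b})+\rho k^2/m$. The relative bound follows from this, \eqref{eq:halves}, and $1-e^{-\epsilon}\ge\epsilon e^{-\epsilon}$. Similarly, Hoeffding's inequality for $q'$ and Lemma \ref{lem:change}(2) give
\[
 \Pr\left[|q(S_{\bar b})-q(D)|>\alpha/2\right]\le e^{\rho k^2}\sqrt{2e^{-m\alpha^2/2}}\le\beta/2,
\]
which completes the tail bound.
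\end{proof}

Approximate DP cannot replace zCDP here. An $(\epsilon,\delta)$-DP histogram may publish any record that occurs $C\ln(1/\delta)/\epsilon$ times. Over a large domain, that record can be a description of the entire clean sample.

\subsection{Template: Private Boosting $\implies$ Malicious Noise Tolerance}
\label{sec:boost}

The boosters of \citet{BCS20} run for $T$ rounds, and each round is zCDP given the hypotheses of the earlier rounds. The privacy parameter of a round has the form $(w/n)^2$, where $w$ depends on the weak learner and on the smoothness of the weights.

\begin{corollary}[Abstract Noise-Tolerant Learning]
\label{cor:boost}
Let $\kappa\in(0,1/2)$ and $\eta\le\kappa$. Suppose that a learner consists of $T$ rounds, each $(w/n)^2$-zCDP, and that its expected training error on $\tS_b$ is at most $\kappa$. Then its expected error on $D$ is at most $19\kappa$, provided that
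\[
 n\ge C\left(w\sqrt{T\ln(1/\kappa)}+\frac{Tw^2\eta^2}\kappa\right).
\]
\end{corollary}

\begin{proof}
Let $q$ be the indicator that the output hypothesis misclassifies an example. We have $\rho=Tw^2/n^2$. The first term makes the learner $(1,\kappa)$-DP, and the second gives $2\rho k^2/n\le\kappa$. The relative bound of Theorem \ref{thm:halve} is then at most $e(e+4)\kappa\le19\kappa$.
\end{proof}

The first term is already needed for privacy. The second is at most $T/\kappa$ whenever $\eta\le1/w$.

\section{Concrete Adaptive Data Analysis via Gaussian Noise}
\label{sec:concrete}

We now prove Theorem \ref{ithm:ada}. This takes a transfer theorem for the Gaussian mechanism (Theorem \ref{thm:gauss}), the resulting sample bound (Theorem \ref{thm:upper}), and a lower bound (Theorem \ref{thm:lower}).

\subsection{Answering Queries on a Corrupted Sample}

A \emph{mechanism} receives $\tS$. In each round $t\in[T]$, an \emph{analyst} chooses a query $q_t$ based on the earlier answers, and the mechanism returns an answer $a_t$. The analyst and the adversary are computationally unbounded, know $D$, and may share randomness. Let $\Pi_t=(a_1,\dots,a_t)$ and $\Pi=\Pi_T$.

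\begin{definition}[Accuracy under Malicious Noise]
A mechanism is \emph{$(\alpha,\beta)$-accurate for $T$ queries at noise rate $\eta$} if for every $D$, every adversary with budget $\eta n$, and every analyst,
\[
 \Pr\left[\exists t\in[T]:|a_t-q_t(D)|>\alpha\right]\le\beta .
\]
\end{definition}

The \emph{Gaussian mechanism} answers $a_t=q_t(\tS)+\cN(0,\sigma^2)$. For the transfer theorem we also allow vector-valued queries $q_t:X\to\R^r$ with $\|q_t(x)\|_2\le1$, answered with noise $\cN(0,\sigma^2I_r)$. This covers noisy gradient descent, and no bound will depend on $r$. By conditioning on the analyst's randomness, we may assume that the analyst is deterministic.

\subsection{Transfer Theorem for the Gaussian Mechanism}

\begin{theorem}[Unlikely Events Stay Unlikely]
\label{thm:gauss}
Let $\ln|X|\le d$, where $d=\infty$ is allowed. Run the Gaussian mechanism with $n\sigma^2\ge512$ for $T$ rounds, against any analyst and any adversary with budget $k=\eta n$. Put
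\[
 \Lambda=\frac T{n\sigma^2}+\min\left\{\frac{\eta^2T}{\sigma^2},\ \frac{\eta\sqrt{Td}}\sigma+\frac{\eta^2d}{\sigma^2}\right\}.
\]
If each transcript $\pi$ is assigned a set $\cB_\pi\subseteq X^n$ with $D^n(\cB_\pi)\le e^{-\lambda}$, then
\[
 \Pr[S\in\cB_\Pi]\le\exp\left(-\frac{\lambda-512\Lambda}{24}\right).
\]
\end{theorem}

\begin{proof}
Let $e^{-L}>0$ be the probability of the event $S\in\cB_\Pi$. \emph{For the rest of the proof, all laws, expectations, and mutual informations are conditioned on this event.} We must show that $\lambda\le24L+512\Lambda$. The plan is as follows.
\begin{enumerate}
\item The transcript is informative only if the queries have large posterior variance. (Claim \ref{claim:info})
\item Answers that correlate with a single example are informative about that example. (Claim \ref{claim:single})
\item Posterior variance is a sum of such correlations. (Claim \ref{claim:var})
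\end{enumerate}

Write $W=(S,\tS)$, and define
\[
 \mu_t=q_t(\tS),\qquad \bar\mu_t=\E[\mu_t\mid\Pi_{t-1}],\qquad \xi_t=a_t-\mu_t,\qquad \bar\xi_t=\E[\xi_t\mid W,\Pi_{t-1}].
\]
Our main quantities are the total posterior variance and a rescaled version of it:
\[
 V=\sum_{t=1}^T\E\|\mu_t-\bar\mu_t\|^2,\qquad v=V/\sigma^2+4L .
\]
Both are finite. After conditioning, $\xi_t$ is no longer Gaussian, but it remains close to Gaussian. Let $K_t=\KL{\law(\xi_t\mid W,\Pi_{t-1})}{\cN(0,\sigma^2I)}$. The conditioned law of $(W,\Pi)$ has divergence $L$ from the original law, so the chain rule gives
\begin{equation}
\label{eq:budget}
 \KL{\law(S)}{D^n}+\sum_t\E K_t\le L .
\end{equation}
Apply Lemma \ref{lem:change}(1) to the functions $\langle\bar\xi_t,\xi\rangle/\sigma^2$ and $\langle u,\xi\rangle^2/(4\sigma^2)$ of $\xi$. For every $\|u\|\le1$, this gives
\begin{equation}
\label{eq:noise}
 \|\bar\xi_t\|^2\le2\sigma^2K_t,\qquad \E\left[\langle u,\xi_t\rangle^2\mid W,\Pi_{t-1}\right]\le\sigma^2(2+4K_t).
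\end{equation}

\begin{claim}[Information $\implies$ Variance]
\label{claim:info}
The quantity $R=\E\,\KL{\law(S\mid\Pi)}{D^n}$ satisfies $\lambda\le R\le v$.
\end{claim}

\begin{proof}
Given $\Pi$, the sample lies in $\cB_\Pi$. This proves $R\ge\lambda$. Next, mutual information is at most the average divergence from any reference distribution. Using the reference $\cN(\bar\mu_t,\sigma^2I)$ and then \eqref{eq:noise},
\begin{align*}
 I(W;a_t\mid\Pi_{t-1})
 &\le\E\left[K_t+\frac{\|\mu_t-\bar\mu_t\|^2+2\ip{\mu_t-\bar\mu_t}{\bar\xi_t}}{2\sigma^2}\right]
 \le\E\left[2K_t+\frac{\|\mu_t-\bar\mu_t\|^2}{\sigma^2}\right].
\end{align*}
Summing over $t$ and using \eqref{eq:budget}, we get $R=I(S;\Pi)+\KL{\law(S)}{D^n}\le V/\sigma^2+3L$.
\end{proof}

Let $Y\in X$ be any point generated from $W$ and fresh randomness. Define its total correlation with the answers by
\[
 \Gamma(Y)=\sum_t\E\ip{q_t(Y)-\E[q_t(Y)\mid\Pi_{t-1}]}{a_t-\bar\mu_t}.
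\]

\begin{claim}[Correlation $\implies$ Information about One Example]
\label{claim:single}
$|\Gamma(Y)|\le2\sigma\sqrt{(2v+4T)\,I(Y;\Pi)}$.
\end{claim}

\begin{proof}
Fix $\Pi_{t-1}$. Let $P$ be the joint law of $(Y,a_t)$, let $Q$ be the product of its marginals, and let $f(y,a)=\ip{q_t(y)}{a-\bar\mu_t}$. The $t$-th term of $\Gamma(Y)$ is the average of $\E_Pf-\E_Qf$ over $\Pi_{t-1}$.

Realize $Q$ by drawing $Y$ independently of $(W,a_t)$. Under both $P$ and $Q$, the point $Y$ is then independent of $\xi_t$ given $W$. Since $f^2\le2\|\mu_t-\bar\mu_t\|^2+2\langle q_t(Y),\xi_t\rangle^2$, inequality \eqref{eq:noise} shows that $\E_Pf^2$ and $\E_Qf^2$ are both at most
\[
 U_t=\E\left[2\|\mu_t-\bar\mu_t\|^2+\sigma^2(4+8K_t)\ \middle|\ \Pi_{t-1}\right].
\]
By Lemma \ref{lem:change}(3), $|\E_Pf-\E_Qf|\le2\sqrt{U_t\KL PQ}$. Now average over $\Pi_{t-1}$, sum over $t$, and apply Cauchy-Schwarz. The divergences add up to $I(Y;\Pi)$ by the chain rule, and $\sum_t\E U_t\le2V+\sigma^2(4T+8L)=\sigma^2(2v+4T)$.
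\end{proof}

\begin{claim}[Variance $\implies$ Correlation]
\label{claim:var}
\[
 \frac v2-3L\le\frac2\sigma\sqrt{\frac{(2v+4T)v}n}+\frac{2\eta}\sigma\min\left\{\sqrt{2Tv},\ 2\sqrt{(2v+4T)d}\right\}.
\]
\end{claim}

\begin{proof}
By \eqref{eq:budget} and \eqref{eq:noise},
\begin{equation}
\label{eq:cov}
 \sum_t\E\ip{\mu_t-\bar\mu_t}{a_t-\bar\mu_t}=V+\sum_t\E\ip{\mu_t-\bar\mu_t}{\bar\xi_t}\ge\frac V2-\sigma^2L=\sigma^2\left(\frac v2-3L\right).
\end{equation}
Split $\mu_t=q_t(S)+\Delta_t$, and let $J\in[n]$ be a fresh uniform index. Since $q_t(S)$ is the average of $q_t(x_J)$ over $J$, the left side of \eqref{eq:cov} equals $\Gamma(x_J)+\Gamma_\Delta$, where
\[
 \Gamma_\Delta=\sum_t\E\ip{\Delta_t-\E[\Delta_t\mid\Pi_{t-1}]}{a_t-\bar\mu_t}.
\]
Divergence from a product distribution is superadditive over coordinates, so
\[
 I(x_J;\Pi)\le\frac1n\sum_{i=1}^n\E\,\KL{\law(x_i\mid\Pi)}D\le\frac Rn\le\frac vn .
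\]
Claim \ref{claim:single} therefore gives $|\Gamma(x_J)|\le2\sigma\sqrt{(2v+4T)v/n}$.

If $k=0$ then $\Gamma_\Delta=0$. Otherwise we bound $\Gamma_\Delta$ in two ways. First, $\Delta_t$ is determined by $(W,\Pi_{t-1})$, so we may replace $a_t$ by $\mu_t+\bar\xi_t$. Since $\|\Delta_t\|\le2\eta$, Cauchy-Schwarz gives
\[
 |\Gamma_\Delta|\le\sqrt{4\eta^2T}\,\sqrt{2V+4\sigma^2L}\le2\eta\sigma\sqrt{2Tv}.
\]
Second, choose from $W$ a set of exactly $k$ positions that contains every corrupted position, and let $J'$ be uniform in that set. Then $\Delta_t$ is $\eta$ times the average of $q_t(\tilde x_{J'})-q_t(x_{J'})$ over $J'$. So $\Gamma_\Delta=\eta\left(\Gamma(\tilde x_{J'})-\Gamma(x_{J'})\right)$. A point of $X$ has entropy at most $d$, and Claim \ref{claim:single} gives $|\Gamma_\Delta|\le4\eta\sigma\sqrt{(2v+4T)d}$.

Substitute these bounds into \eqref{eq:cov} and divide by $\sigma^2$.
\end{proof}

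It remains to solve for $v$. We use $\sqrt{x+y}\le\sqrt x+\sqrt y$, the inequality $y\sqrt v\le v/8+2y^2$, and $n\sigma^2\ge512$. The three expressions in Claim \ref{claim:var} satisfy
\begin{align*}
 \frac2\sigma\sqrt{\frac{(2v+4T)v}n}&\le\frac v4+\frac{32T}{n\sigma^2},\\
 \frac{2\eta}\sigma\sqrt{2Tv}&\le\frac v8+\frac{16\eta^2T}{\sigma^2},\\
 \frac{4\eta}\sigma\sqrt{(2v+4T)d}&\le\frac v8+\frac{64\eta^2d}{\sigma^2}+\frac{8\eta\sqrt{Td}}\sigma .
\end{align*}
Hence $v/2-3L\le3v/8+64\Lambda$. By Claim \ref{claim:info}, we conclude that $\lambda\le v\le24L+512\Lambda$.
\end{proof}

\subsection{Sample Bound for the Gaussian Mechanism}

The tail in Theorem \ref{thm:gauss} is exponentially small in $\lambda$, so it can absorb a union bound over side information.

\begin{theorem}[Adaptive Queries under Malicious Noise]
\label{thm:upper}
Let $|X|\le2^d$, let $\alpha,\beta\in(0,1/2)$, and let $\eta\le\alpha/2$. The Gaussian mechanism with $\sigma=\alpha/\sqrt{32\ln(4T/\beta)}$ is $(\alpha,\beta)$-accurate for $T$ statistical queries at noise rate $\eta$ whenever
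\[
 n\ge C\ln(4T/\beta)\left(\frac{\sqrt T}{\alpha^2}+\min\left\{\frac{\eta\sqrt{Td}}{\alpha^3},\frac{\eta^2T}{\alpha^4}\right\}\right)+\frac{CB}{\alpha^2}.
\]
This holds even if the adversary sends the analyst a $B$-bit hint before the first query.
\end{theorem}

\begin{proof}
Except with probability $\beta/2$, every noise variable is at most $\alpha/4$ in absolute value. Also $|q_t(\tS)-q_t(S)|\le\alpha/2$. It suffices to show that $|q_t(S)-q_t(D)|\le\alpha/4$ for all $t$, except with probability $\beta/2$.

Hard-wire a value of the hint into the analyst, so that a transcript $\pi$ determines the queries. Let $\cB_\pi$ be the set of samples on which one of these queries deviates from its population value by more than $\alpha/4$. By Hoeffding's inequality, we may take $\lambda=n\alpha^2/8-\ln(2T)$.

If $\eta\sqrt{Td}/\alpha\le\eta^2T/\alpha^2$ and $\eta>0$, then $d\le T$, and so $\eta^2d/\alpha^2\le\eta\sqrt{Td}/\alpha$. In all cases, therefore,
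\[
 \Lambda\le64\ln(4T/\beta)\left(\frac T{n\alpha^2}+\min\left\{\frac{\eta\sqrt{Td}}\alpha,\frac{\eta^2T}{\alpha^2}\right\}\right).
\]
For $C$ large, we have $n\sigma^2\ge512$ and $\lambda\ge512\Lambda+24\ln(2^{B+1}/\beta)$. Theorem \ref{thm:gauss} bounds the failure probability by $2^{-B}\beta/2$. Run all $2^B$ hard-wired analysts with the same samples and the same noise. The real interaction is one of these runs, so a union bound finishes the proof.
\end{proof}

For a local adversary, apply the theorem at noise rate zero to the distribution of a corrupted example. This shows that $\tilde O(\sqrt T/\alpha^2)$ examples suffice at every noise rate up to $\alpha/2$.

\subsection{Lower Bound for Every Mechanism}

As in \citet{HU14}, call a mechanism \emph{natural} if, on each query $q$, it looks only at the values $q(\tilde x_1),\dots,q(\tilde x_n)$. It may keep state, and its computation is unrestricted. We prove the following in Appendix \ref{sec:lower}.

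\begin{theorem}[The Cost of a Global View]
\label{thm:lower}
Let $0<\eta\le\alpha\le c$ and $X=\{0,1\}^d$. Suppose that a mechanism is $(\alpha,1/3)$-accurate for $T$ queries at noise rate $\eta$, even just for $\{0,1\}$-valued queries.
\begin{description}
\item[Natural Mechanisms:] If it is natural and $d\ge C\ln(n/\eta)$, then
\[
 n+\frac1{\alpha^2}\ge c\min\left\{\frac{\eta\sqrt{Td}}{\alpha^3},\ \frac{\eta^2T}{\alpha^4}\right\}.
\]
\item[All Mechanisms:] If $d\ge2T+C\ln(n/\eta)$, then $n+1/\alpha^2\ge c\,\eta^2T/\alpha^4$.
\end{description}
\end{theorem}

So whenever the noise term of Theorem \ref{thm:upper} dominates, it is tight in all four parameters, up to a logarithmic factor. The remaining term $\sqrt T$ is necessary at constant accuracy even without noise \citep{SU15}. We do not determine the optimal dependence of that term on $\alpha$.

\section{Application: Learning Halfspaces with a Margin}

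\subsection{Learning Setting}

Examples are pairs $(x,y)$, where $x$ lies in the Euclidean unit ball of any dimension and $y\in\{\pm1\}$. There is a unit vector $u$ with $y\langle u,x\rangle\ge\tau$ on the support of $D$. Corrupted examples are arbitrary labeled points of the ball. A vector $z$ \emph{errs} on $(x,y)$ if $y\langle z,x\rangle\le0$.

\subsection{Private Halfspace Learner}

Like \citet{Ser03} and \citet{BCS20}, we take a weighted average of signed examples as the weak hypothesis. To keep the analysis short we use the simplest stateless weights: one on the current mistakes and zero elsewhere. The result is a noisy batch Perceptron.

\begin{algorithm}[ht]
\caption{\texttt{HS}. Input: $(x_1,y_1),\dots,(x_m,y_m)$, with $m=n/2$}
\begin{algorithmic}
\STATE $\kappa\gets\alpha/19$, \quad $T\gets\lceil25/(\kappa\tau^2)\rceil$, \quad $\sigma^2\gets1/(2T\ln(2nT/\kappa))$, \quad $z_0\gets0$
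\FOR{$t=1$ to $T$}
\STATE $\mu_t\gets\frac1m\sum_iy_ix_i\cdot\mathbf 1[z_{t-1}\text{ errs on }(x_i,y_i)]$
\STATE $z_t\gets z_{t-1}+\mu_t+\cN(0,\sigma^2I)$
\ENDFOR
\RETURN $z_{t-1}$ for a uniformly random $t\in[T]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private Learning of Halfspaces under Malicious Noise]
Let $\alpha,\tau,\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. For some $n=\tilde O\left(\frac{\sqrt{\ln(1/\delta)}}{\epsilon\alpha\tau^2}\right)$, the algorithm \texttt{Halve(HS)} is $(\epsilon,\delta)$-DP, and its output has expected error at most $\alpha$ on $D$ against every adversary with noise rate $\eta\le\alpha\tau/304$.
\end{theorem}

\begin{proof}
Each $\mu_t$ has sensitivity $4/n$. So each round is $(w/n)^2$-zCDP for $w^2=16T\ln(2nT/\kappa)$. By Lemma \ref{lem:zcdp}, the privacy guarantee holds for $n=\tilde O(T\sqrt{\ln(1/\delta)}/\epsilon)$.

Next we bound the training error. Let $p_t$ be the training error of $z_{t-1}$, let $P=\sum_tp_t$, and let $s_t=\mu_1+\dots+\mu_t$. Each $\langle z_t-s_t,x_i\rangle$ is a centered Gaussian of variance at most $\sigma^2T$. Except with probability $\kappa/2$, all of these are at most $1$ in absolute value. In that case, every example counted in $\mu_t$ has $y_i\langle s_{t-1},x_i\rangle\le1$. Thus
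\[
 \|s_t\|^2\le\|s_{t-1}\|^2+2p_t+p_t^2,\qquad\text{and so}\qquad\|s_T\|^2\le3P .
\]
At most a $2\eta$ fraction of the selected half is corrupted, so $\langle u,s_T\rangle\ge\tau P-4\eta T$. Suppose that $P\ge\kappa T/2$. Since $\eta\le\kappa\tau/16$, we get $\tau P/2\le\langle u,s_T\rangle\le\sqrt{3P}$. This forces $P\le12/\tau^2<\kappa T/2$, a contradiction. The expected training error is therefore at most $\kappa$.

Finally, apply Corollary \ref{cor:boost}. Because $T\eta^2/\kappa=O(1)$, both terms of its sample bound are $\tilde O(T)$. The expected error on $D$ is at most $19\kappa=\alpha$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bassily et~al.(2016)]{BNSSSU16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Blanc et~al.(2022)]{BLMT22}
G.~Blanc, J.~Lange, A.~Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. In \emph{COLT}, 2022.

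\bibitem[Blanc and Valiant(2025)]{BV25}
G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.

\bibitem[Bshouty et~al.(2002)]{BEK02}
N.~Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.

\bibitem[Bun et~al.(2020)]{BCS20}
M.~Bun, M.~L. Carmosino, and J.~Sorrell. Efficient, noise-tolerant, and private learning via boosting. In \emph{COLT}, 2020.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Bun et~al.(2017)]{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

\bibitem[Dwork et~al.(2015a)]{DFHPRR15a}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

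\bibitem[Dwork et~al.(2015b)]{DFHPRR15b}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Feldman and Steinke(2018)]{FS18}
V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem[Fiat and Tassa(2001)]{FT01}
A.~Fiat and T.~Tassa. Dynamic traitor tracing. \emph{Journal of Cryptology}, 14(3), 2001.

\bibitem[Hardt and Ullman(2014)]{HU14}
M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem[Harsha et~al.(2007)]{HJMR07}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. In \emph{CCC}, 2007.

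\bibitem[Kearns and Li(1993)]{KL93}
M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem[Montanari(2008)]{Mon08}
A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19(4), 2008.

\bibitem[Nguyen et~al.(2020)]{NUZ20}
H.~L. Nguyen, J.~Ullman, and L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. In \emph{ALT}, 2020.

\bibitem[Raghavendra and Tan(2012)]{RT12}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Rogers et~al.(2016)]{RRST16}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem[Servedio(2003)]{Ser03}
R.~Servedio. Smooth boosting and learning with malicious noise. \emph{Journal of Machine Learning Research}, 4, 2003.

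\bibitem[Shenfeld and Ligett(2023)]{SL23}
M.~Shenfeld and K.~Ligett. Generalization in the face of adaptivity: A Bayesian perspective. In \emph{NeurIPS}, 2023.

\bibitem[Steinke and Ullman(2015)]{SU15}
T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem[Steinke and Zakynthinou(2020)]{SZ20}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. In \emph{COLT}, 2020.

\bibitem[Tardos(2008)]{Tar08}
G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.

\bibitem[Valiant(1985)]{Val85}
L.~Valiant. Learning disjunctions of conjunctions. In \emph{IJCAI}, 1985.

\end{thebibliography}

\clearpage
\appendix

\section{Glossary of Symbols}

\begin{description}
\item[$n$] Number of examples
\item[$S,\tS$] The clean sample and the corrupted sample
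\item[$k,\eta$] Number and fraction of corrupted examples
\item[$d$] Number of bits in an example
\item[$T$] Number of queries or rounds
\item[$\alpha,\beta$] Target error and failure probability
\item[$\epsilon,\delta,\rho$] Parameters of DP and zCDP
\item[$\sigma$] Standard deviation of the Gaussian noise
\item[$\Pi$] Transcript of answers
\item[$B$] Number of bits that pass from the adversary to the analyst
\item[$\tau$] Margin of the target halfspace
\end{description}

\section{Lower Bound via Fingerprinting}
\label{sec:lower}

Here we prove Theorem \ref{thm:lower}. The attack on a natural mechanism has three ingredients.

\begin{enumerate}
\item \textbf{Choose a Misleading Query.} Having seen the sample, the adversary can name a query whose values on the sample say almost nothing about its population value. The name has $O(\alpha^2n+1)$ bits.
\item \textbf{Read Bits through the Mechanism.} The analyst can force an accurate mechanism to disclose most of the bits of its frequent records.
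\item \textbf{Hide the Name among Decoys.} The adversary writes the name into a few frequent records. The population contains other frequent records that look just the same, and the mechanism cannot afford to ignore them all.
\end{enumerate}

\subsection{Choose a Misleading Query}

The following is rejection sampling from shared randomness \citep[see][]{HJMR07}. Let $\theta=10\alpha\le1/4$ and $N=\lceil400n/\theta^2\rceil$.

\begin{lemma}[Short Names for Misleading Queries]
\label{lem:mislead}
There is a positive integer $B=O(\alpha^2n+1)$ with the following property. Fix $s\in\{\pm1\}$ and $O\subseteq[N]$ with $|O|\le n$. Let $f_1,\dots,f_{2^B}:[N]\to\{0,1\}$ have i.i.d.\ values of mean $\frac12+s\theta$. A randomized rule selects an index $j^*$ such that:
\begin{enumerate}
\item The restriction $f_{j^*}|_O$ is within statistical distance $0.02$ of uniform.
\item With probability at least $0.99$, we have $s\left(\frac1N\sum_xf_{j^*}(x)-\frac12\right)\ge\theta/2$.
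\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\{0,1\}^O$, let $r(y)=2^{-|O|}/\Pr[f_1|_O=y]$. For uniform $y$, we have $\E\,r(y)=(1-4\theta^2)^{-|O|}\le e^{8\theta^2n}$. Put $M=100e^{8\theta^2n}$, so that a uniform $y$ has $r(y)\le M$ with probability at least $0.99$. Let $B=\lceil\log_2(10M)\rceil$.

Accept $j$ with probability $r(f_j|_O)/M$ if this is at most $1$, and reject $j$ otherwise. Let $j^*$ be the first accepted index, or $1$ if there is none. Each index is accepted with probability at least $0.99/M$, so some index is accepted except with probability $e^{-9}$. An accepted restriction is uniform conditioned on $r\le M$. This proves the first item.

The values of $f_{j^*}$ outside $O$ are still i.i.d.\ with mean $\frac12+s\theta$. By Chebyshev's inequality, their sum is within $\theta N/4$ of its mean except with probability $4/(N\theta^2)\le0.01$. The values on $O$ move the average by at most $n/N\le\theta/4$. This proves the second item.
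\end{proof}

\subsection{Read Bits through the Mechanism}

Suppose that each of $g$ records holds a secret bit $u_i$. Fix $\zeta=1/2400$. Algorithm \ref{alg:read} is a simple interactive fingerprinting code in the style of \citet{SU15}. Its analysis uses the integration by parts from the fingerprinting lemma of \citet{BSU17}.

\begin{algorithm}[ht]
\caption{\texttt{Read}}
\label{alg:read}
\begin{algorithmic}
\STATE $R\gets\lceil36g^2/\zeta^3\rceil$, \quad $Z\gets\sqrt{R/\zeta}$, \quad $A\gets[g]$, \quad $z_{i,e}\gets0$ for all $i\in[g]$ and $e\in\{0,1\}$
\WHILE{$|A|\ge\zeta g$ and fewer than $R$ rounds have been played}
\STATE Draw $p$ uniformly from $[-1,1]$
\STATE Draw independent $y_{i,e}\in\{\pm1\}$ with mean $p$, for all $i\in A$ and $e\in\{0,1\}$
\STATE Receive a response $a\in[-1,1]$
\STATE $z_{i,e}\gets z_{i,e}+a(y_{i,e}-p)$ for all $i\in A$ and $e\in\{0,1\}$
\STATE For each $i\in A$ with some $z_{i,e}\ge Z$, guess that $u_i$ is such an $e$ and remove $i$ from $A$
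\ENDWHILE
\STATE Guess $u_i=0$ for each remaining $i\in A$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy $\implies$ Disclosure]
\label{lem:read}
Suppose that each response is a function only of the earlier rounds, independent coins, and the values $(y_{i,u_i})_{i\in A}$. Suppose also that it is always within $1/6$ of the average $\bar y$ of those values. Then the expected fraction of wrong guesses is at most $3\zeta$.
\end{lemma}

\begin{proof}
Given $p$ and the past, $y_{i,1-u_i}$ has mean $p$ and is independent of $a$. So $z_{i,1-u_i}$ is a martingale whose increments have second moment at most $1$. By Kolmogorov's inequality, it reaches $Z$ with probability at most $R/Z^2=\zeta$.

Now consider $\sum_iz_{i,u_i}$. Condition on the past and let $h(p)=\E[a\mid p]$, which is a polynomial in $p$. Differentiating the product distribution gives
\[
 (1-p^2)h'(p)=\E\Big[a\sum_{i\in A}(y_{i,u_i}-p)\ \Big|\ p\Big].
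\]
Integrating by parts, the expected increase of the sum in one round is
\[
 \E[(1-p^2)h'(p)]=2\,\E[pa]\ge2\left(\E[p\bar y]-\tfrac16\E|p|\right)=2\left(\tfrac13-\tfrac1{12}\right)=\tfrac12 .
\]
No score ever exceeds $Z+2\le3Z$. So the expected number of rounds is at most $6gZ$, and all $R$ rounds are played with probability at most $6gZ/R\le\zeta$. If fewer rounds are played, less than a $\zeta$ fraction of the records remain in $A$. Adding these three sources of error gives $3\zeta$.
\end{proof}

\subsection{Hide the Name among Decoys}

\begin{proof}[Proof of Theorem \ref{thm:lower} for natural mechanisms]
Take $B$ from Lemma \ref{lem:mislead}, and set
\[
 \eta_0=\frac\eta{100},\qquad \ell=\min\{6B,\lfloor d/2\rfloor\},\qquad b=\left\lceil\frac{6B}\ell\right\rceil,\qquad g=b\left\lceil\frac{24\alpha}{\zeta\eta_0}\right\rceil .
\]
Since $\eta\le\alpha\le c$, we have $g\eta_0/b\le1/2$. Since $b\ell\ge6B$, the Gilbert-Varshamov bound gives a code from $B$ bits to $b\ell$ bits that corrects a $1/8$ fraction of errors. The domain consists of the \emph{ordinary points} $[N]$ and the \emph{tagged points} $[g]\times\{0,1\}^\ell$. Both $N$ and $g$ are polynomial in $n/\eta$, so these points fit into $\{0,1\}^d$.

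We describe a random instance. By averaging over the shared randomness, some fixed instance is at least as hard.

\paragraph{The population.}
The shared randomness consists of a uniform set $G\subseteq[g]$ of size $b$, uniform strings $r_1,\dots,r_g\in\{0,1\}^\ell$, a uniform sign $s$, and the functions $f_j$ of Lemma \ref{lem:mislead}. For $i\notin G$, put $u_i=r_i$. The distribution $D$ gives mass $\frac{\eta_0}{b(1-\eta_0)}$ to each decoy $(i,u_i)$ with $i\notin G$. Its remaining mass $\omega\ge1/4$ is spread uniformly over $[N]$.

\paragraph{The adversary.}
Each position is marked independently with probability $\eta_0$. Let $O$ be the set of ordinary points in unmarked positions. The adversary selects $j^*$ by Lemma \ref{lem:mislead}, encodes it, and splits the codeword into blocks $(e_i)_{i\in G}$ of length $\ell$. It puts $u_i=e_i\oplus r_i$ for $i\in G$. In each marked position it writes $(i,u_i)$, for an independent uniform $i\in G$. By Markov's inequality, more than $\eta n$ positions are marked with probability at most $0.01$. In that case the actual adversary does nothing. We ignore the budget below, and add $0.01$ at the end.

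Let $\tilde D$ be the mixture that draws from $D$ with probability $1-\eta_0$, and from $\{(i,u_i):i\in G\}$ uniformly otherwise. It gives the same mass $\eta_0/b$ to $(i,u_i)$ for \emph{every} $i\in[g]$. Define the \emph{shape} of $\tS$ by erasing the tags $u_i$. We use two independence properties.
\begin{itemize}
\item[(I)] The shape is independent of $(G,s)$, because all $g$ records have equal mass.
\item[(II)] The tags $(u_1,\dots,u_g)$ are uniform and independent of $(G,s,(f_j),j^*,\text{shape})$, because of the pads $r_i$.
\end{itemize}

\paragraph{The analyst.}
For each coordinate $t\in[\ell]$, the analyst runs \texttt{Read} on the $t$-th bits of the tags. In a round of \texttt{Read}, it asks the query that equals $(1+y_{i,x_t})/2$ on each tagged point $(i,x)$ with $i\in A$, and zero everywhere else. Then
\[
 q(\tilde D)=\frac{\eta_0|A|}b\cdot\frac{1+\bar y}2 .
\]
From the mechanism's answer $a'$, the analyst forms the response $2ba'/(\eta_0|A|)-1$, clipped to $[-1,1]$. An $\alpha$-accurate answer is within $2\alpha$ of $q(\tilde D)$. It therefore gives a response within $4b\alpha/(\eta_0\zeta g)\le1/6$ of $\bar y$.

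Afterwards, the analyst removes the pads from its guesses for $(u_i)_{i\in G}$ and decodes to get an index $\hat\jmath$. Its last query equals $f_{\hat\jmath}$ on ordinary points and zero on tagged points.

\paragraph{The mechanism fails.}
Consider an ideal experiment with two changes. Every response is moved to the nearest point of $[\bar y-\frac16,\bar y+\frac16]\cap[-1,1]$, and the last query uses $j^*$. Run the two experiments with the same coins. If all answers in the real experiment are accurate, then in the ideal experiment either $\hat\jmath\ne j^*$ or the last answer is accurate. We bound the probabilities of these two events.

The mechanism is natural, so among the values $y_{i,e}$ it sees only those that match the true tags. Lemma \ref{lem:read} thus applies to each run of \texttt{Read} in the ideal experiment. These runs depend only on the shape, the tags, and fresh coins. By (I) and (II), they are independent of $G$. So the expected fraction of wrong guesses among the tags indexed by $G$ is at most $3\zeta$. By Markov's inequality, $\Pr[\hat\jmath\ne j^*]\le24\zeta=0.01$.

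On the last query, the mechanism learns only $f_{j^*}|_O$. By (I), (II), and Lemma \ref{lem:mislead}, its entire view lets it guess $s$ with probability at most $0.52$. But with probability at least $0.99$, the last query has $s(q(D)-\omega/2)\ge\omega\theta/2>\alpha$, and then comparing an accurate answer with $\omega/2$ reveals $s$. So the last answer is accurate with probability at most $0.53$.

Altogether, the mechanism is accurate on every query with probability at most $0.55<2/3$.

\paragraph{Solve for $n$.}
An $(\alpha,1/3)$-accurate mechanism must allow fewer queries than the attack uses. If $\ell=6B$ then $b=1$, and otherwise $\ell b^2=O(B^2/d)$. Hence
\[
 T\le\ell R=O\left(\frac{\alpha^2}{\eta^2}\,\ell b^2\right)=O\left(\frac{\alpha^2}{\eta^2}\max\left\{B,\frac{B^2}d\right\}\right).
\]
So $B\ge c\min\{\eta^2T/\alpha^2,\ \eta\sqrt{Td}/\alpha\}$. The bound follows because $B=O(\alpha^2n+1)$.
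\end{proof}

\subsection{Natural Mechanisms $\implies$ All Mechanisms}

We hide the values of a query outside the sample with one-time pads, following \citet{HU14}.

\begin{proof}[Proof of Theorem \ref{thm:lower} for all mechanisms]
Write $X=X_0\times\{0,1\}^T$ with $X_0=\{0,1\}^{d-T}$, and let $\cM$ be an accurate mechanism on $X$. We build a natural mechanism $\cM_0$ for Boolean queries on $X_0$. It draws a uniform pad $F(x)\in\{0,1\}^T$ for each distinct $x$ in its sample, and gives the points $(x,F(x))$ to $\cM$. On query $q_t$, it sets $e_t(x)=q_t(x)\oplus F(x)_t$ for $x$ in the sample, and draws $e_t(x)$ uniformly for every other $x$. It returns the answer of $\cM$ to the query $q'_t(x,z)=e_t(x)\oplus z_t$.

Fix a distribution $D$, an adversary, and an analyst for $\cM_0$. We attack $\cM$ as follows. Draw a uniformly random $F:X_0\to\{0,1\}^T$ as shared randomness, and let $D'$ be the law of $(x,F(x))$ for $x\sim D$. Corrupt the first components as before, and attach their pads. Ask the queries $q'_t$ defined by $e_t(x)=q_t(x)\oplus F(x)_t$ for \emph{all} $x$. Then $q'_t(D')=q_t(D)$.

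For $x$ outside the corrupted sample, the bit $F(x)_t$ influences the interaction only through $e_t(x)$, which is therefore a fresh uniform bit. So the queries $q_t$ and their answers have the same joint law as in the game with $\cM_0$. It follows that $\cM_0$ is $(\alpha,1/3)$-accurate. Apply the bound for natural mechanisms in dimension $d-T\ge T$. Since $\eta\le\alpha$, the minimum in that bound equals $\eta^2T/\alpha^4$.
\end{proof}

\end{document}
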